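\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{RAAR algorithms on Gaussian phase retrieval at every oversampling ratio above two: a sharp local threshold and global screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed averaged alternating reflections (RAAR) algorithm is used in phase retrieval because a large parameter $\beta$ appears to protect it from stagnation. We quantify this effect for a fixed object in $\IC^n$ and $N\sim\delta n$ noiseless complex Gaussian measurements, at every ratio $\delta>2$. All statements hold with probability tending to one.

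If $\delta/(3\delta-4)<\beta<1$, RAAR converges linearly from every point of a neighbourhood of the solution whose relative radius is independent of the dimension, although the iteration is discontinuous there. If $\beta<\delta/(3\delta-4)$, no such neighbourhood exists. The critical ratio is thus $4$ at the alternating projection value $\beta=1/2$, and it decreases to the uniqueness limit $2$ as $\beta\to1$.

There is also a number $\beta_0(\delta)<1$, tending to $1/2$ as $\delta\to\infty$, such that for $\beta_0<\beta<1$ RAAR has no spurious fixed point anywhere. Every orbit then either converges linearly to the solution or has all its steps bounded below. This holds even for $\delta$ near $2$, where we show that the least squares problem has spurious local minimizers.
\end{abstract}

\section{Introduction}

Phase retrieval asks for an object $x_0\in\IC^n$, given the magnitudes $b=|z_*|$ of $N$ linear measurements $z_*=Gx_0$. Let $A^*$ be an isometry with the same range as $G$, and put $P=A^*A$ and $P^\bot=I-P$. The unknown phases are sought on a torus, through the problem
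\begin{equation}\label{LS}
\min_{z\in\cZ}\|P^\bot z\|^2,\qquad \cZ:=\{z\in\IC^N:|z|=b\}.
\end{equation}
Write $[w]_\cZ=b\odot w/|w|$, where $\odot$ is the componentwise product. At a zero entry of $w$ any phase may be chosen. For $\beta\in(0,1)$, Luke's RAAR algorithm \cite{Luke} iterates the map
\begin{equation}\label{RAAR}
S(w)=z+\beta P^\bot(w-2z),\qquad z=[w]_\cZ .
\end{equation}
For $\beta=1/2$ and a start in the range of $G$, this is alternating projection (AP) \cite{GS}. The limit $\beta=1$ is the Douglas--Rachford form of the hybrid input-output algorithm \cite{Fienup,CF}. We measure errors by
\[
d(w):=\min_{|\alpha|=1}\|w-\alpha z_*\|,
\]
and call a fixed point $w$ \emph{spurious} if $d(w)>0$.

Chen \cite{Chen} identified RAAR with an alternating direction method of multipliers for (\ref{LS}), with penalty parameter
\[
\theta:=(1-\beta)/\beta .
\]
He showed that a critical point of (\ref{LS}) yields a fixed point only if $\theta$ is at least a threshold attached to that point. Raising $\beta$ therefore screens out critical points, and his experiments with Gaussian matrices and $3\le N/n\le5$ show a corresponding gain in the success rate. This leaves open how much screening achieves. A large problem may have very many critical points, and their thresholds could approach $0$ as $n$ grows.

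The existing convergence theory does not settle this. Merit function arguments for nonconvex splitting \cite{LP,TP} cover at most $\beta<1/2$, where no local minimizer is screened out. Local convergence for larger $\beta$, and for related schemes, is proved in \cite{CF,LZ,FZ,Chen}, in neighbourhoods of unspecified size. For Gaussian measurements, the largest ball around $z_*$ on which $S$ is continuous has radius $\min_ib_i$, of order $\|b\|/N$. A dimension-free result must therefore cross the discontinuities. Waldspurger \cite{W} obtained one for AP when $N\ge Cn$, with $C$ a large unspecified constant. The landscape theorems for smooth losses in \cite{SQW,CHLW} also need a large ratio. At small ratios, Ma, Xu and Maleki \cite{MXM} proved local convergence of the state evolution of a message passing algorithm for every $\delta>2$. Their result describes the limit $n\to\infty$ at a fixed number of iterations and is not uniform in the starting point. No ratio below $2$ is possible, since $N\le2n-1$ measurements determine almost no object when $n\ge2$ \cite{Xu}.

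The goal of this paper is to determine what screening achieves for complex Gaussian $G$ and a fixed object, at all ratios $\delta>2$. With probability tending to one, and with constants independent of the dimension, we prove the following.
\begin{itemize}
\item If $N\ge\delta n$ and $\delta/(3\delta-4)<\beta<1$, RAAR converges linearly from every $w_0$ with $d(w_0)\le r_0\|b\|$, and is stable there under small perturbations (Theorem~\ref{local}).
\item If $N/n\to\delta$ and $\beta<\delta/(3\delta-4)$, there is a spurious fixed point at vanishing relative distance from $z_*$ (Theorem~\ref{sharp}). It comes from a saddle of (\ref{LS}).
\item If $N\ge\delta n$ and $\beta_0(\delta)<\beta<1$, then $d(w)\le C\|S(w)-w\|$ for all $w\in\IC^N$. One short step then forces linear convergence to the solution. Here $\beta_0(\delta)<1$, and $\beta_0(\delta)\to1/2$ as $\delta\to\infty$ (Theorem~\ref{global}).
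\item If $N/n\to\delta$ with $\delta$ close to $2$, problem (\ref{LS}) has spurious local minimizers and AP fails on an open set of starts (Proposition~\ref{traps}).
\end{itemize}
We do not prove convergence from a random start, and we do not compute $\beta_0$.

The local theorem rests on two observations. First, near the solution only a small fraction of the coordinates behave nonlinearly. Once the others are eliminated, these coordinates decouple, and each is fed back to itself through one explicit scalar filter. Second, the projection onto a circle satisfies a quadratic inequality that holds across its discontinuity. Combining a quadratic constraint with a frequency inequality is a classical method of control theory \cite{MR}, brought to optimization in \cite{LRP}. For $\beta$ near $1$ we also use that the radial error has one sign. The separation of a small set of bad coordinates appears in \cite{W}, where large oversampling makes their effect negligible. Here their effect is computed, and it determines the threshold.

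The paper is organized as follows. Section~\ref{s2} collects deterministic facts on RAAR, and section~\ref{s3} the properties of Gaussian measurements. Section~\ref{s4} establishes the local threshold. Section~\ref{s5} treats screening in the whole space.

\section{RAAR algorithms}\label{s2}

We use the inner product $\langle u,v\rangle=\Re(u^*v)$ and assume that all $b_i>0$. For $w\in\IC^N$ put
\[
z=[w]_\cZ,\qquad r=|w|/b\ge0,\qquad \lambda=w-z=(r-1)\odot z .
\]
The vector $\lambda$ is the multiplier of \cite{Chen}.

\subsection{Fixed point conditions}

\begin{prop}\label{step}
For every $w\in\IC^N$,
\begin{align}
P^\bot z+\theta\lambda&=(\theta I+P^\bot)(w-S(w)),\label{step1}\\
\|P^\bot z\|^2&\le\tfrac\theta2\, d(z)^2+\beta^{-1}\|S(w)-w\|\,d(z).\label{step2}
\end{align}
\end{prop}

\begin{proof}
By (\ref{RAAR}), $w-S(w)=(I-\beta P^\bot)\lambda+\beta P^\bot z$. Multiplying by $\theta I+P^\bot$, whose norm is at most $1+\theta=\beta^{-1}$, gives (\ref{step1}).

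Let $\Delta=z-\alpha z_*$ attain $d(z)$. Since $\langle z_i,\Delta_i\rangle=|\Delta_i|^2/2$,
\[
-\langle\lambda,\Delta\rangle=\tfrac12\sum_i(1-r_i)|\Delta_i|^2\le\tfrac12d(z)^2 .
\]
Also $\langle P^\bot z,\Delta\rangle=\|P^\bot z\|^2$. Pairing (\ref{step1}) with $\Delta$ gives (\ref{step2}).
\end{proof}

\begin{rem}\label{lift}
A point $z\in\cZ$ is critical for (\ref{LS}) if $P^\bot z=q\odot z$ with $q\in\IR^N$. By (\ref{step1}), if all $q_i<\theta$, then $w=z-\theta^{-1}P^\bot z$ is a fixed point. Conversely, every fixed point has this form with all $q_i\le\theta$. This is the penalty-threshold condition of \cite{Chen}.
\end{rem}

\subsection{Real coordinates and a quadratic constraint}

Multiplying the rows of $G$ by complex units, we assume from now on that $z_*=b$. Write $P=K+iB$, with $K$ real symmetric and $B$ real antisymmetric, and let $K^\bot=I-K$. Then $0\preceq K\preceq I$, $Kb=b$ and $Bb=0$. The identity $P^2=P$ gives
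\begin{equation}\label{KB}
B^2=-KK^\bot,\qquad BK=K^\bot B .
\end{equation}
Let $\Pi$ be the projector onto $b^\bot$, which commutes with $K$ and $B$. Let $\Pi_0$ be the projector onto $\ker K$. By (\ref{KB}), $B\Pi_0=\Pi_0B=0$. For $z\in\cZ$ we have $\|z\|=\|b\|$, hence
\begin{equation}\label{dPi}
\|\Pi z\|\le d(z)\le\sqrt2\,\|\Pi z\| .
\end{equation}
We call $w$ \emph{aligned} if $d(w)=\|w-b\|$. In that case $\Im w\perp b$.

Introduce real vectors $\rho,\eta,\ell,f$ by
\[
W:=w-b,\qquad \Delta:=z-b=-\rho+i\eta,\qquad \lambda=\ell+if .
\]
In these coordinates,
\begin{equation}\label{static}
\Re(P^\bot z)=-K^\bot\rho+B\eta,\qquad \Im(P^\bot z)=K^\bot\eta+B\rho .
\end{equation}

\begin{prop}\label{circle}
For every $i$ we have $|\Delta_i|\le2|W_i|$, $\rho_i=|\Delta_i|^2/(2b_i)\ge0$, and
\begin{equation}\label{QC}
\eta_if_i-2\rho_i\ell_i+\rho_i^2\ge0 .
\end{equation}
If $|W_i|\le\kappa b_i$, then $\rho_i\le2\kappa|W_i|$ and $|f_i|\le2\kappa|W_i|$.
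\end{prop}

\begin{proof}
The first bound follows from $|z_i-w_i|\le|b_i-w_i|$. The equation $|z_i|=b_i$ reads $\rho_i^2+\eta_i^2=2b_i\rho_i$. Moreover $f_i=(r_i-1)\eta_i$ and $\ell_i=(r_i-1)(b_i-\rho_i)$. Hence $\eta_if_i-2\rho_i\ell_i=(r_i-1)\rho_i^2$, and the left side of (\ref{QC}) equals $r_i\rho_i^2$. The last claim follows from the same formulas and $|r_i-1|\le|W_i|/b_i$.
\end{proof}

\section{Gaussian measurements}\label{s3}

From now on $G\in\IC^{N\times n}$ has independent standard complex Gaussian entries, and $x_0\ne0$ is fixed. Unless stated otherwise, $N\ge\delta n$ with $\delta>2$ fixed, and
\[
\ep:=1-2n/N\ \ge\ \ep_0:=1-2/\delta .
\]
``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in the admissible $n$. The constants $c,C>0$ never depend on $n$ or $N$.

By scaling and unitary invariance we take $x_0=e_1$. After the normalization $z_*=b$ we have $G=[b,G']$. The $b_i^2$ are independent standard exponential variables, and $G'$ is standard Gaussian and independent of $b$. The range of $G$ is $\IC b\oplus V'$, where, given $b$, $V'$ is a uniformly distributed subspace of $b^\bot$ of dimension $n-1$.

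We use the standard fact that the singular values of an $N\times k$ standard real or complex Gaussian matrix, $k\le N$, lie w.h.p.\ within $\sqrt k+o(\sqrt N)$ of $\sqrt N$ (see \cite{DS}). In particular, those of $G$ lie in $[\sqrt N/4,2\sqrt N]$.

\subsection{Spectral gap and small compressions}

\begin{prop}\label{spec}
Let $\gamma=\frac12\bigl(\frac{1-\sqrt{2/\delta}}{1+\sqrt{2/\delta}}\bigr)^2$, so that $\gamma\ge\ep_0^2/32$.
\begin{enumerate}
\item[(i)] W.h.p., $K\preceq(1-\gamma)I$ on $b^\bot$, and $\tr\Pi_0=N-2n+1$.
\item[(ii)] There are probability measures $m_\ep$ on $[0,1-\gamma]$, weakly continuous in $\ep\in[\ep_0,1]$ and with $m_\ep(\{0\})\ge\ep$, such that $N^{-1}\tr\phi(K)-\int\phi\,dm_\ep\to0$ in probability for every continuous $\phi$.
\item[(iii)] If $\Re h_1,\Re h_2>0$, the number $X$ defined by
\begin{equation}\label{Xdef}
\frac1X=\int\frac{dm_\ep(t)}{th_1+(1-t)h_2}
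\end{equation}
satisfies
\begin{equation}\label{quad}
X^2+\ep(h_1-h_2)X-h_1h_2=0 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(i) In a real orthonormal basis of $b^\bot$, the space $V'$ is the range of an $(N-1)\times(n-1)$ complex Gaussian matrix $G''$. The map $x\mapsto\Re(G''x)$ is given by a real Gaussian matrix of size $(N-1)\times(2n-2)$ with entries of variance $1/2$. The singular value bounds give $\|\Re v\|^2\ge\gamma\|v\|^2$ on $V'$. Applied to $iv$, this yields $\|\Re v\|^2\le(1-\gamma)\|v\|^2$. For real $\xi\perp b$ we conclude that
\[
\xi^\top K\xi=\|P\xi\|^2=\max_{v\in V',\,\|v\|\le1}\langle\xi,\Re v\rangle^2\le(1-\gamma)\|\xi\|^2 .
\]
The real kernel of $K$ is the orthogonal complement of $\IR b\oplus\Re V'$, and the latter space has dimension $2n-1$.

(ii) Passing to subsequences, assume $n/N\to p$. On $b^\bot$ we have $K=(P+P^\top)/2$, where $P$ is a uniformly distributed projector. Mingo and Popa \cite{MP} proved that a unitarily invariant random matrix is asymptotically free from its transpose. For projectors this says that the expected normalized traces of words in $P,P^\top$ converge to the mixed moments of two free projections of trace $p$. Concentration on the unitary group \cite{Meckes} gives convergence in probability.

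Let $m_{1-2p}$ be the law of the average of these free projections. Its moments are polynomials in $p$, which gives continuity. The claims on the support and the atom follow from (i).

(iii) The $R$-transform $R(g)$ of a projection of trace $p$ solves $gR(1-R)=R-p$. That of $m_\ep$, with $\ep=1-2p$, is $R(g/2)$. Let $F(y)$ be the reciprocal of the Cauchy transform of $m_\ep$. For large $y$ we then have $y-F=R(1/(2F))$, which simplifies to
\[
F^2-\ep F=y(y-1).
\]
Take $y=h_2/(h_2-h_1)$ with $h_2>h_1>0$ close together. Then $X=(h_2-h_1)F(y)$, and (\ref{quad}) follows. The general case follows by analytic continuation, since the integral in (\ref{Xdef}) has positive real part.
\end{proof}

The next result says that the coordinates on which a small error is comparable to $b$ do not interact.

\begin{prop}\label{iso}
Let $M=\phi(K)$ or $M=B\phi(K)$, with $\phi$ a fixed real Borel function, and let $\bar m=\tr(\Pi M\Pi)/(N-1)$. The following hold with an absolute constant $c$.
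\begin{enumerate}
\item[(i)] Given $b$ and real unit vectors $\xi,\xi'$, the inequality $|\xi^\top(\Pi M\Pi-\bar m\Pi)\xi'|\le t\|M\|$ fails with probability at most $2e^{-cNt^2}$.
\item[(ii)] Fix $\kappa\in(0,1)$. W.h.p., for every $v\in\IC^N$ with $\|v\|\le c\kappa^4\sqrt N$, the principal submatrix of $M$ on $\Omega=\{i:|v_i|>\kappa b_i\}$ satisfies
\[
\|M_{\Omega\Omega}-(N^{-1}\tr M)I\|\le\kappa\|M\| .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $O$ be an independent uniform real rotation fixing $b$. Then $O^\top MO$ has the law of $M$. Given $M$, the function $O\mapsto\xi^\top\Pi O^\top MO\Pi\xi'$ is $2\|M\|$-Lipschitz and has mean $\bar m\,\xi^\top\Pi\xi'$. Concentration on $SO(N-1)$ \cite{Meckes} gives the claim.

(ii) Put $\sigma=c_1\kappa^3$, with $c_1$ a small absolute constant. Apply (i) with $t=\kappa/8$ to all pairs from a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\sigma N\rfloor$. There are at most $(81e/\sigma)^{\sigma N}$ pairs. Hence w.h.p.
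\[
\|(\Pi M\Pi-\bar m\Pi)_{\Omega\Omega}\|\le\kappa\|M\|/4\qquad\text{whenever }|\Omega|\le\sigma N .
\]
The matrix $M-\bar mI$ differs from $\Pi M\Pi-\bar m\Pi$ by a multiple of $bb^\top/\|b\|^2$, with coefficient at most $2\|M\|$ in modulus. The largest $\sigma N$ of the $b_i^2$ sum to $(\sigma\log(e/\sigma)+o(1))N$, so $\|b_\Omega\|^2\le\kappa\|b\|^2/4$. Also $|\bar m-N^{-1}\tr M|\le2\|M\|/N$. This proves the estimate for every $|\Omega|\le\sigma N$.

Finally, w.h.p.\ at most $\sigma N/2$ indices have $b_i^2\le\sigma/4$. The set in the statement therefore has at most $\sigma N/2+4\|v\|^2/(\kappa^2\sigma)$ elements. This is at most $\sigma N$ when $\|v\|\le\kappa\sigma\sqrt N/3$.
\end{proof}

\subsection{Growth of the residual on the torus}

For $t>0$ let $\cX_t=\{x=(x_1,x')\in\IC\times\IC^{n-1}:\|x\|\le8,\ \|x'\|\ge t\}$. The singular value bounds on $G$ show that, for $z\in\cZ$,
\begin{equation}\label{Xt}
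Pz=Gx\quad\text{and}\quad\|\Pi Pz\|\ge2t\sqrt N\qquad\Longrightarrow\qquad x\in\cX_t .
\end{equation}

\begin{prop}\label{growth}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] $\|P^\bot z\|\ge c\ep_0^3\,d(z)$ for all $z\in\cZ$ with $d(z)\le c\ep_0^{12}\sqrt N$, where $c$ is absolute.
\item[(ii)] $\|P^\bot z\|^2\ge\gamma_1d(z)^2$ for all $z\in\cZ$, where $\gamma_1=\gamma_1(\delta)>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Align $z$. Let $\kappa=c_2\ep_0^3$ with $c_2$ small, and let $\Omega=\{i:|\Delta_i|>\kappa b_i\}$. Write $\rho_\Omega$ for $\rho$ with the entries outside $\Omega$ set to zero. Then $\|\rho-\rho_\Omega\|\le\kappa\|\Delta\|$. Proposition~\ref{iso}(ii) for $M=\Pi_0$ gives $\|\Pi_0\rho_\Omega\|^2\ge\ep_0\|\rho_\Omega\|^2/2$.

By (\ref{static}), $\Pi_0\rho=-\Pi_0\Re(P^\bot z)$. Since $\eta\perp b$, (\ref{static}) also gives $\gamma\|\eta\|\le\|P^\bot z\|+\|\rho\|$. Together,
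\[
\|\Delta\|\le C\ep_0^{-5/2}\bigl(\|P^\bot z\|+\kappa\|\Delta\|\bigr),
\]
and the last term can be absorbed on the left.

(ii) Let $r_1=c\ep_0^{12}$. As $d(z)\le3\sqrt N$, it suffices to find $\varrho>0$ such that no $z\in\cZ$ has both $d(z)\ge r_1\sqrt N$ and $\|P^\bot z\|\le\varrho\sqrt N$. Suppose that $z$ does, with $\varrho\le r_1/5$. By (\ref{dPi}) and (\ref{Xt}), $Pz=Gx$ with $x\in\cX_{r_1/4}$. This set has a $\varrho$-net of at most $(24/\varrho)^{2n}$ of its points. Some net point $\tilde x$ then satisfies
\[
\bigl\||G\tilde x|-b\bigr\|\le3\varrho\sqrt N .
\]
Given $b$, the entries of $G\tilde x$ are independent complex Gaussians with standard deviation at least $r_1/4$. Whatever their means, their moduli have densities bounded by $C/r_1$. The displayed event thus has probability at most $(C\varrho/r_1)^N$. The union bound is at most $(C'\varrho^{\ep_0}/r_1)^N$, which tends to zero for small $\varrho$.
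\end{proof}

\section{RAAR convergence analysis}\label{s4}

The condition $\beta>\delta/(3\delta-4)$ is the same as $\theta<2\ep_0$.

\subsection{The response of one coordinate}

We identify a sequence $(u_k)_{k\ge0}$ with the series $\sum_ku_ks^k$, so that multiplication of series is causal convolution. Put
\[
a=2\beta-1,\qquad h_1(s)=1-s,\qquad h_2(s)=1+\frac{as}{1-\beta s}.
\]
On the unit circle write $s=e^{-i\varphi}$ and $x=1-\cos\varphi$. Then
\begin{equation}\label{Reh}
\Re h_1=x,\qquad \Re h_2=\Phi(\theta,x):=\frac{\theta+(1+\theta)^2x}{\theta^2+2(1+\theta)x}>0 .
\end{equation}
Hence $\Re h_1\ge0$ and $\Re h_2>0$ on the closed unit disc.

Define $X(s)$ by (\ref{Xdef}). The atom of $m_\ep$ at $0$ gives
\begin{equation}\label{ReXinv}
\Re(1/X)\ge\ep\,\Re(1/h_2)>0 .
\end{equation}
Thus $X$ and $1/X$ are analytic in the open disc, and jointly continuous in $\ep$ and in $s$ on the closed disc. We have $X(0)=1$. Since $h_1(1)=0$ and $h_2(1)=1/\theta$, equation (\ref{quad}) gives $X(1)=\ep/\theta$.

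There is a second formula,
\begin{equation}\label{X2}
X=\int\frac{h_1h_2}{(1-t)h_1+th_2}\,dm_\ep(t),\qquad |s|<1 .
\end{equation}
Indeed, Proposition~\ref{spec}(iii) with $h_1,h_2$ exchanged shows that the right side solves (\ref{quad}). At $s=0$ both sides equal the simple root $1$, so they agree. The integrand in (\ref{X2}) is $((1-t)/h_2+t/h_1)^{-1}$, which has positive real part. Keeping only the atom at $0$, we get
\begin{equation}\label{ReX}
\Re X\ge\ep\,\Re h_2,\qquad |s|\le1 .
\end{equation}

\begin{prop}\label{pos}
Suppose $\theta<2\ep_0$. There is $c_0=c_0(\delta,\beta)>0$ with the following property. For all $\ep\in[\ep_0,1]$, all finitely supported real sequences $f$, and all finitely supported \emph{nonnegative} sequences $\rho$,
\[
\langle f,X^{-1}f\rangle\ge c_0\|f\|^2,\qquad \langle\rho,(2X-1)\rho\rangle\ge c_0\|\rho\|^2 .
\]
\end{prop}

\begin{proof}
The first inequality follows from (\ref{ReXinv}) and Parseval's identity. The best constant in the second is continuous in $\ep$, so we may fix $\ep$. It suffices to find a series $X_+$ with summable nonnegative coefficients such that
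\begin{equation}\label{goal}
\Re(X-X_+)>1/2\qquad\text{on }|s|=1,
\end{equation}
because $\langle\rho,X_+\rho\rangle\ge0$.

\emph{Case 1: $\beta\le1/2$.} Here $a\le0$, so $\Re h_2\ge h_2(1)=1/\theta$. By (\ref{ReX}), $\Re X\ge\ep/\theta>1/2$. Take $X_+=0$.

\emph{Case 2: $\beta>1/2$ and $\ep>1/2$.} Take $X_+=\ep(h_2-1)$ and use (\ref{ReX}).

In the remaining cases $0<a<1$ and $\ep\le1/2$. Put $\mu=2/s-1$ and $\nu=(X+1)/(X-1)$, allowing the value $\infty$. Then $|\mu|\ge1$ on the closed disc, and
\[
h_1=\frac{\mu-1}{\mu+1},\qquad h_2=\frac{\mu+a}{\mu-a},\qquad \Re X\le\tfrac12\iff|\nu+1|\le2 .
\]
Equation (\ref{quad}) becomes
\begin{equation}\label{munu}
\mu-\frac a\mu=\alpha_-\nu-\frac{\alpha_+}\nu,\qquad \alpha_\pm=\beta(\ep\pm\theta).
\end{equation}

\emph{Case 3: $\ep\le\theta<2\ep$.} The left side of (\ref{munu}) has modulus at least $1-a=2\beta\theta$. If $|\nu|=3$, the right side has modulus at most $\beta(10\theta-8\ep)/3<2\beta\theta$. Hence $|\nu|\ne3$ on the closed disc. Since $1/\nu$ is continuous and vanishes at $s=0$, we have $|\nu|>3$ throughout. Thus $\Re X>1/2$, and we take $X_+=0$.

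\emph{Case 4: $\theta<\ep$.} We first locate the points of the unit circle where $\Re X\le1/2$. By (\ref{Reh}), $\Re h_2>1/2$. If $x\ge1/2$, the integrand in (\ref{Xdef}) lies in the open disc $\{|y-1|<1\}$. So does $1/X$, and therefore $\Re X>1/2$.

On the arc $x<1/2$ we have $\Re\mu=1-2x>0$ and $|\mu|^2=1+4x$. Also $\nu$ is finite, because $\alpha_->0$. Taking real parts in (\ref{munu}) gives
\[
(\alpha_--\alpha_+|\nu|^{-2})\,\Re\nu>0 .
\]
At $s=1$ we have $\nu=\alpha_+/\alpha_->0$. By continuity, $\Re\nu>0$ and $|\nu|^2>\alpha_+/\alpha_-$ on the whole arc.

Suppose $\Re X\le1/2$ at a point of the arc. Then $\alpha_+/\alpha_-<|\nu|^2<3$, which forces $\theta<\ep/2$. So $X_+=0$ works when $\theta\ge\ep/2$. For $\theta<\ep/2$, imaginary parts in (\ref{munu}) give, at such a point,
\[
4\beta|\sin\varphi|\,\frac{1+2x}{1+4x}\le2|\sin\varphi|\Bigl(1+\frac a{1+4x}\Bigr)
\le\alpha_-|\nu|+\frac{\alpha_+}{|\nu|}\le\frac{3\alpha_-+\alpha_+}{\sqrt3}\le\frac{4\beta\ep}{\sqrt3}.
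\]
That is, $x\,(2-x)\bigl(\frac{1+2x}{1+4x}\bigr)^2\le\ep^2/3$. The factor multiplying $x$ is at least $2/3$ for $x\le1/2$, so $x\le\ep^2/2\le1/8$. For such $x$ the factor exceeds $1$. We have shown that
\begin{equation}\label{arc}
\Re X>1/2\qquad\text{whenever }x>\ep^2/3 .
\end{equation}

Let $\tilde h_2$ be the function $h_2$ for the penalty $\tilde\theta=\ep/2\in(\theta,1/4]$, and take $X_+=\ep(h_2-\tilde h_2)$. Its coefficients are nonnegative, since $(2\beta-1)\beta^{k-1}$ increases with $\beta\ge1/2$. We check (\ref{goal}) in two ranges.

If $x\le\ep^2/3=4\tilde\theta^2/3$, then (\ref{ReX}) gives $\Re(X-X_+)\ge2\tilde\theta\,\Phi(\tilde\theta,x)$. This exceeds $1/2$ exactly when
\[
3\tilde\theta^2>2(1+\tilde\theta)(1-2\tilde\theta-2\tilde\theta^2)\,x .
\]
The right side is at most $2x\le8\tilde\theta^2/3$, so the inequality holds.

If $x>4\tilde\theta^2/3$, then for $0<\vartheta\le\tilde\theta$ the derivative $\partial_\vartheta\Phi(\vartheta,x)$ has the sign of
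\[
-\vartheta^2+2x(1-\vartheta-\vartheta^2)+2(1+\vartheta)^2x^2,
\]
which is positive. Hence $\Re X_+\le0$, and (\ref{goal}) follows from (\ref{arc}).
\end{proof}

\subsection{Convergence above the threshold}

\begin{theorem}\label{local}
Let $\delta>2$ and $\delta/(3\delta-4)<\beta<1$. There are $r_0,c,C>0$, depending only on $\delta$ and $\beta$, such that for $N\ge\delta n$ the following holds w.h.p. Every sequence with
\[
\|w_{k+1}-S(w_k)\|\le\omega\quad(k\ge0),\qquad \max\{d(w_0),\omega\}\le r_0\|b\|,
\]
satisfies
\begin{equation}\label{rate}
d(w_k)\le Ce^{-ck}d(w_0)+C\omega\qquad(k\ge0).
\end{equation}
In particular, every RAAR sequence with $d(w_0)\le r_0\|b\|$ converges linearly to $\alpha z_*$ for some complex unit $\alpha$.
\end{theorem}

\begin{proof}
We shall choose an integer $T$, then $\kappa\in(0,1/4)$, then $r_1>0$, so that the following claim holds w.h.p.
\begin{quote}
If $d(w_0)\le E\le r_1\sqrt N$ and $\omega\le\kappa E$, then $d(w_k)\le4^kE$ for all $k$, and $d(w_{k+1})\le E/2$ for some $k\le T$.
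\end{quote}
Write $\|u\|_T^2=\sum_{k=0}^T\|u_k\|^2$. Constants $C$ depend only on $\delta,\beta$, while $C_T$ may also depend on $T$. We write $u\approx u'$ if $\|u-u'\|_T\le C_T\kappa E$. We take $\kappa$ so small that each of the finitely many errors of this kind is at most $E$.

\emph{Step 1: the linear equations.} Rotate the whole sequence so that $w_0$ is aligned, and use the notation of section~\ref{s2} at each time $k$. Up to an error of norm at most $\omega$,
\[
W_{k+1}=(P-aP^\bot)\Delta_k+\beta P^\bot W_k .
\]
Since $\|\Delta_k\|\le2\|W_k\|$, we get $\|W_k\|\le4^kE$. As $\lambda=W-\Delta$, the recursion reads, in terms of series,
\begin{equation}\label{lam}
\lambda\approx g-(h_1P+h_2P^\bot)\Delta,\qquad g:=(I-\beta sP^\bot)^{-1}W_0 .
\end{equation}
Here $\|g\|_T\le CE$, and $\Im g_k\perp b$ for all $k$. Put
\[
D=h_1-h_2,\qquad L=h_1K+h_2K^\bot,\qquad \tilde L=h_1K^\bot+h_2K .
\]
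Taking real and imaginary parts of the coefficients in (\ref{lam}) gives
\[
\ell\approx\Re g+L\rho+DB\eta,\qquad f\approx\Im g-L\eta+DB\rho .
\]
Both $L$ and $\tilde L$ equal $I$ at $s=0$, so they are invertible as power series. By (\ref{KB}), $BL^{-1}B=-\tilde L^{-1}KK^\bot$. Also $L\tilde L-D^2KK^\bot=h_1h_2I$. Solving for $\eta$ and substituting, we obtain
\begin{align}
\eta&\approx g^{(1)}-L^{-1}f+DL^{-1}B\rho,\label{eta}\\
\ell&\approx g^{(2)}+h_1h_2\tilde L^{-1}\rho-DBL^{-1}f,\label{ell}
\end{align}
where $g^{(1)}=L^{-1}\Im g$ and $g^{(2)}=\Re g+DBg^{(1)}$.

By the spectral gap and (\ref{Reh}), the inverse of $L(s)$ on $b^\bot$ has norm at most $C$ for $|s|\le1$. Parseval's identity and causality give
\begin{equation}\label{gain}
\|L^{-1}\Pi u\|_T\le C\|u\|_T\qquad\text{for every sequence }u .
\end{equation}
In particular $\|g^{(1)}\|_T+\|g^{(2)}\|_T\le CE$.

\emph{Step 2: decoupling.} Let $v_i=\max_{k\le T}|W_{k,i}|$ and $\Omega=\{i:v_i>\kappa b_i\}$. By Proposition~\ref{circle}, $\rho\approx\rho_\Omega$ and $f\approx f_\Omega$. Since $\|v\|\le C_Tr_1\sqrt N$, Proposition~\ref{iso}(ii) applies to $\Omega$ once $r_1$ is small.

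We apply it to the first $T+1$ coefficients of the four matrix series in (\ref{eta}) and (\ref{ell}). These are finitely many matrices, and they do not depend on the sequence $(w_k)$. The coefficients of $DL^{-1}B$ and $DBL^{-1}$ have the form $B\phi(K)$ with $\phi$ a polynomial, so they have trace zero. The coefficients of $L^{-1}$ and $h_1h_2\tilde L^{-1}$ are polynomials in $K$. By Proposition~\ref{spec}(ii), (\ref{Xdef}) and (\ref{X2}), their normalized traces are w.h.p.\ within $\kappa$ of the coefficients of $X^{-1}$ and $X$, respectively. Therefore
\begin{equation}\label{dec}
\eta_\Omega\approx g^{(1)}_\Omega-X^{-1}f_\Omega,\qquad \ell_\Omega\approx g^{(2)}_\Omega+X\rho_\Omega .
\end{equation}

\emph{Step 3: the quadratic constraint.} Sum (\ref{QC}) over $i\in\Omega$ and $k\le T$, and insert (\ref{dec}). This gives
\[
\langle f_\Omega,X^{-1}f_\Omega\rangle_T+\langle\rho_\Omega,(2X-1)\rho_\Omega\rangle_T\le CE\bigl(\|f_\Omega\|_T+\|\rho_\Omega\|_T\bigr).
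\]
Apply Proposition~\ref{pos} to each coordinate, with the sequences cut off after time $T$. The left side is at least $c_0(\|f_\Omega\|_T^2+\|\rho_\Omega\|_T^2)$. Hence
\[
\|f\|_T+\|\rho\|_T\le CE,
\]
with $C$ independent of $T$.

\emph{Step 4: contraction.} By (\ref{eta}) and (\ref{gain}), $\|\Pi\eta\|_T\le CE$. Thus $\|\Pi\Delta\|_T\le CE$, and (\ref{lam}) gives $\|\Pi W\|_T\le CE$. So for some $k\le T$,
\[
\|\Pi z_k\|+\|\Pi w_k\|\le CE/\sqrt T .
\]
Since $P^\bot=P^\bot\Pi$, (\ref{RAAR}) and (\ref{dPi}) give
\[
d(w_{k+1})\le4\|\Pi z_k\|+\|\Pi w_k\|+\omega\le(C/\sqrt T+\kappa)E .
\]
Choosing $T$ with $C/\sqrt T\le1/4$ proves the claim.

Now take $r_0=\kappa r_1/2$, and apply the claim successively with $E_j=\max\{2^{-j}d(w_0),\omega/\kappa\}$, $j=0,1,\dots$. Each application uses at most $T+1$ iterations, which gives (\ref{rate}). For $\omega=0$ we have $\|w_{k+1}-w_k\|\le4d(w_k)$, so the sequence converges.
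\end{proof}

\begin{rem}
Replacing $b$ by noisy data $\tilde b$ changes $S(w)$ by at most $\|\tilde b-b\|$. Thus (\ref{rate}) covers RAAR with small noise, with $\omega=\|\tilde b-b\|$, whether or not the noisy iteration has a fixed point.
\end{rem}

\begin{cor}
For each $\beta\in(1/3,1)$ there is $C(\beta)$ such that, for $N\ge C(\beta)n$, w.h.p.\ RAAR converges linearly to the solution from $w_0=\|b\|\,G\hat x/\|G\hat x\|$, where $\hat x$ is the truncated spectral estimate of \cite{CC}.
\end{cor}

\begin{proof}
Fix $\delta$ with $\delta/(3\delta-4)<\beta$, and take $r_0$ from Theorem~\ref{local}. For every $t>0$, if $N/n$ is large enough, then w.h.p.\ $\min_{\alpha\in\IC}\|x_0-\alpha\hat x\|\le t\|x_0\|$; see \cite{CC} and \cite[Theorem 3.6]{W}. As $G$ has condition number at most $8$, a small $t$ gives $d(w_0)\le r_0\|b\|$.
\end{proof}

\subsection{Spurious fixed points below the threshold}

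The obstruction is a critical point at which a single measurement has the opposite phase.

\begin{theorem}\label{sharp}
Let $N/n\to\delta>2$ and $0<\beta<\delta/(3\delta-4)$. W.h.p.\ RAAR has a fixed point $w$ without zero entries such that
\[
0<d(w)\le C(\delta,\beta)\min_ib_i\le C(\delta,\beta)\,\|b\|/\sqrt N .
\]
\end{theorem}

\begin{proof}
Here we write $\ep$ for the limit $1-2/\delta$, so that $\theta>2\ep$. Let $J$ be the pseudo-inverse of $K^\bot$. By the spectral gap, $\|J\|\le C$ and $K^\bot J=\Pi$. By (\ref{KB}), $K^\bot+BJB=\Pi_0$. For arbitrary $\rho,v\in\IR^N$ define
\[
\eta=Jv-JB\rho,\qquad u=-\Pi_0\rho+BJv .
\]
The computation behind (\ref{static}) then gives
\begin{equation}\label{uv}
P^\bot(-\rho+i\eta)=u+i\Pi v .
\end{equation}

Let $b_j$ be the smallest entry of $b$. W.h.p.\ $b_j\le N^{-2/5}$, and at most $2N^{3/5}$ entries are below $N^{-1/5}$. Hence
\begin{equation}\label{small}
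\sum_i b_j^2/b_i^2\le3N^{3/5}.
\end{equation}
Letting $h_1\to0$ in (\ref{quad}) with $h_2=1$ gives $\int(1-t)^{-1}dm_\ep=1/\ep$. We apply Propositions~\ref{spec} and~\ref{iso}(i) to $J,\Pi_0,BJ,JB$. Their $(j,j)$ entries tend to $1/\ep,\ep,0,0$, respectively. All other entries of their $j$th columns are $O(N^{-2/5})$ w.h.p.

Fix a small $\kappa>0$, and consider the compact convex set of pairs $(\rho,v)$ with
\[
|\rho_j-2b_j|\le\kappa b_j,\qquad |v_j|\le\kappa b_j,\qquad \sum_{i\ne j}(\rho_i^2+v_i^2)\le N^{-4/5}b_j^2 .
\]
Uniformly on this set,
\[
\eta_j=v_j/\ep+o(b_j),\qquad u_j=-\ep\rho_j+o(b_j),\qquad |\eta_i|+|u_i|\le CN^{-2/5}b_j\quad(i\ne j).
\]
Put $y_i=(b_i^2-\eta_i^2)^{1/2}$ for $i\ne j$, and $y_j=-(b_j^2-\eta_j^2)^{1/2}$. Define a continuous map $(\rho,v)\mapsto(\rho',v')$ by
\[
\rho'=b-y,\qquad v_i'=\frac{u_i\eta_i}{y_i}\quad(i\ne j),\qquad v_j'=2v_j-\frac{u_j\eta_j}{y_j}.
\]
For $i\ne j$ we have $|\rho_i'|+|v_i'|\le CN^{-4/5}b_j^2/b_i$. By (\ref{small}), the squares sum to at most $CN^{-1}b_j^2$. At the index $j$, both $\rho_j'-2b_j$ and $v_j'$ are $O(\kappa^2b_j)+o(b_j)$. For small $\kappa$ and large $N$ the map therefore preserves the set, and Brouwer's theorem provides a fixed point.

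At this point $z:=b-\rho+i\eta=y+i\eta$ lies in $\cZ$, and $v_iy_i=u_i\eta_i$ for all $i$. Also $\|z-b\|\le Cb_j$. Write $\Pi v=v-tb$. By (\ref{uv}),
\[
0=\Im(z^*P^\bot z)=-t\langle b,y\rangle .
\]
Since $\langle b,y\rangle>0$, we have $t=0$. Hence $P^\bot z=q\odot z$ with $q_i=u_i/y_i$. Moreover
\[
q_j=2\ep+O(\kappa)+o(1),\qquad q_i=O(N^{-2/5})\quad(i\ne j).
\]
For small $\kappa$, all $q_i$ are below $\theta$. By Remark~\ref{lift}, $w=z-\theta^{-1}P^\bot z$ is a fixed point without zero entries, and $d(w)\le Cb_j$. It is spurious because $q_j\ne0$.
\end{proof}

\begin{rem}
This critical point is not a local minimizer. For $\xi=Je_j$, the Hessian form $\xi^\top(K^\bot-\diag q)\xi$ at $z_*$-adapted coordinates equals $-1/\ep+O(\kappa)+o(1)$. Theorem~\ref{sharp} rules out convergence from \emph{every} point of a dimension-free neighbourhood. It makes no claim about convergence from almost every point.
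\end{rem}

\section{Global screening}\label{s5}

\subsection{An error bound in the whole space}

\begin{theorem}\label{global}
There is a function $\beta_0:(2,\infty)\to[1/2,1)$, with $\beta_0(\delta)\to1/2$ as $\delta\to\infty$, that has the following property. Let $\beta_0(\delta)<\beta<1$ and $N\ge\delta n$. Then w.h.p., with $c,C>0$ depending only on $\delta$ and $\beta$,
\begin{equation}\label{EB}
d(w)\le C\|S(w)-w\|\qquad\text{for all }w\in\IC^N .
\end{equation}
In particular RAAR has no spurious fixed point. Moreover, from any initial point, either $\|w_{k+1}-w_k\|\ge c\|b\|$ for all $k$, or $w_k$ converges linearly to $\alpha z_*$ for some complex unit $\alpha$.
\end{theorem}

\begin{proof}
We take $\beta_0\ge\max\{1/2,\delta/(3\delta-4)\}$. The last assertion then follows from (\ref{EB}) and Theorem~\ref{local}.

Put $e=P^\bot z+\theta\lambda$, so that $\|e\|\le\beta^{-1}\|S(w)-w\|$ by (\ref{step1}). We have $d(w)\le d(z)+\|\lambda\|$ and $\theta\|\lambda\|\le\|e\|+d(z)$. It therefore suffices to prove
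\begin{equation}\label{EBz}
d(z)\le C\|S(w)-w\| .
\end{equation}
By (\ref{step2}) and Proposition~\ref{growth}(ii), this holds whenever $\theta<2\gamma_1(\delta)$. So a value $\beta_0(\delta)<1$ exists for every $\delta>2$.

Now fix $\theta_1\in(0,1)$. It remains to show that, for large $\delta$, (\ref{EBz}) holds for every $\theta\le\theta_1$.

\emph{Points near the solution.} Suppose $N\ge\delta_1n$. Let $z$ be aligned, with $d(z)\le r_1\sqrt N$ and $r_1=c\kappa^4$. Split $\rho$ as in the proof of Proposition~\ref{growth}(i). Proposition~\ref{iso}(ii) for $M=K$, whose trace is $n$, gives
\[
\|P\Delta\|\le\|P\eta\|+\|P\rho_\Omega\|+\|\rho-\rho_\Omega\|
\le\Bigl(\sqrt{1-\gamma}+\sqrt{\delta_1^{-1}+\kappa}+\kappa\Bigr)\|\Delta\| .
\]
Here $\gamma\to1/2$ as $\delta_1\to\infty$. We fix $\delta_1$ and $\kappa$, in terms of $\theta_1$, so that $\|P^\bot z\|^2\ge\gamma_2d(z)^2$ with $\gamma_2>\theta_1/2$. Then (\ref{step2}) gives (\ref{EBz}) for these $z$.

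\emph{Points far from the solution.} Let $d(z)\ge r_1\sqrt N$ and $\tau=1-\theta_1$. We show that $\|e\|\ge c\sqrt N$, which implies (\ref{EBz}). The vector
\[
v:=Pz+e=(1-\theta)z+\theta w
\]
has the phases of $z$, and $|v|\ge\tau b$. Write $v=\alpha b+\Pi v$. The phases of $v_i$ and $\alpha$, as complex units, differ by at most $2|(\Pi v)_i|/|v_i|$. Hence $d(z)\le2\|\Pi v\|/\tau$.

We may assume $\|e\|\le\tau r_1\sqrt N/4$. Then (\ref{Xt}) gives $Pz=Gx$ with $x\in\cX_t$, where $t=\tau r_1/8$. Since $|v|\ge\tau b$,
\begin{equation}\label{viol}
\|e\|\ge\|(\tau b-|Gx|)_+\| .
\end{equation}
For fixed $x\in\cX_t$, the events $\{2\le\tau b_i\le3,\ |(Gx)_i|\le1\}$ are independent. Each has probability at least $2p_0$, where $p_0=p_0(\theta_1)>0$. With probability at least $1-e^{-p_0N/4}$, at least $p_0N$ of them occur, and then the right side of (\ref{viol}) is at least $\sqrt{p_0N}$.

Take a union bound over a $\sqrt{p_0}/4$-net of $\cX_t$, which has at most $C(\theta_1)^n$ points. If $\delta\ge\delta_1$ is large enough, then w.h.p.\ the right side of (\ref{viol}) is at least $\sqrt{p_0N}/2$ on all of $\cX_t$.
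\end{proof}

\begin{rem}
Theorem~\ref{sharp} forces $\beta_0(\delta)\to1$ as $\delta\downarrow2$. Also, the first alternative in Theorem~\ref{global} cannot be dropped in general. Let $z$ minimize $\|Pz\|$ on $\cZ$. Optimality in each coordinate gives $(Pz)_i=t_iz_i$ with real $t_i\le P_{ii}$. Put
\[
w=\frac{2\beta-1}{1+\beta}P^\bot z-Pz .
\]
If $\max_iP_{ii}<(2\beta-1)/(3\beta)$, then $[w]_\cZ=z$ and $S(w)=-w$. So for $\beta>1/2$ and $\delta>3\beta/(2\beta-1)$, w.h.p.\ RAAR has an orbit of period two.
\end{rem}

\subsection{Local minimizers that are screened out}

Near $\delta=2$, the critical points removed in Theorem~\ref{global} include local minimizers. The proof uses the planting method known from random constraint satisfaction \cite{AC}.

\begin{prop}\label{traps}
There is an absolute constant $\delta_*>2$ such that, if $N/n\to\delta\in(2,\delta_*)$, then w.h.p.\ (\ref{LS}) has a local minimizer with positive residual. Moreover, on a nonempty open set of initial points, the AP iterates $z_{k+1}=[Pz_k]_\cZ$ satisfy $d(z_k)\ge c(\delta)\|b\|$ for all $k$.
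\end{prop}

\begin{proof}
Let $\ep=1-2/\delta$, $M=N-n$ and $\varrho=e^{-1/(50\ep)}$. Condition on $b$. Let $\pi_\cZ$ be the uniform probability measure on $\cZ$, and put $\hat z=z/\|b\|$ and $\sigma_z=\|\Pi\hat z\|$.

\emph{A volume bound.} There is an absolute $\sigma_0>0$ such that, for each fixed $\sigma\le\sigma_0$, w.h.p.
\begin{equation}\label{vol}
\pi_\cZ(\sigma_z\le\sigma)\le\sigma^Ne^{-N/10}.
\end{equation}
Indeed, this set is covered by a number of rotations of $\{\|z-b\|^2\le1.01\sigma^2N\}$ that is independent of $N$. By Markov's inequality, each has measure at most $e^{0.505N}\prod_i\psi(b_i^2/\sigma^2)$, where
\[
\psi(x)=\frac1{2\pi}\int_0^{2\pi}e^{-x(1-\cos\varphi)}d\varphi .
\]
The function $\sqrt{2\pi x}\,\psi(x)$ is bounded and tends to $1$ as $x\to\infty$. Also $\IE\log b_i^2=-0.5772\ldots$. The law of large numbers gives (\ref{vol}), because $0.505+0.289-\frac12\log(2\pi)<-0.12$.

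\emph{Planting.} Let $Q$ be the law of a standard complex Gaussian matrix $H\in\IC^{M\times N}$. Let $Q_z$ be the law obtained by scaling $H\hat z$ by $\varrho$ and leaving $H$ unchanged on $z^\bot$. Its density with respect to $Q$ is
\[
\Lambda_z=\varrho^{-2M}\exp\bigl(-(\varrho^{-2}-1)\|H\hat z\|^2\bigr).
\]
Put $\Lambda=\int\Lambda_z\,d\pi_\cZ(z)$. By invariance under diagonal unitary matrices, the law of $\Lambda$ under $Q_z$ does not depend on $z$. Hence
\[
Q_b(\Lambda\le t)=\IE_Q[\Lambda1_{\Lambda\le t}]\le t .
\]
Under $Q_b$ we have $H=H_0+\varrho g\hat b^\top$, where $H_0b=0$ and $g$ is standard Gaussian. The kernel of $H_0$ has the law of the range of $G$, and we identify the two.

A Gaussian integral gives $\IE_{Q_b}\Lambda_z\le\max\{\varrho,\sigma_z\}^{-2M}$. Split $\{\sigma_z\le\sigma_0\}$ into $\{\sigma_z\le\varrho\}$ and finitely many shells whose radii have ratio at most $e^{0.01}$. By (\ref{vol}), each piece contributes at most
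\[
\varrho^{-(N-2n)}e^{-0.08N}\le e^{-0.05N}
\]
to $\IE_{Q_b}\Lambda$. On the other hand $\Lambda\ge e^{-0.01N}$ w.h.p. So w.h.p.\ some $z$ with $\sigma_z>\sigma_0$ has $\Lambda_z\ge e^{-N}$.

For this $z$ we get $\|H_0\hat z\|\le C\varrho\sqrt{N/\ep}$. Since $M/N$ is close to $1/2$, the nonzero singular values of $H_0$ are at least $c\sqrt N$. Thus, with $C$ absolute,
\[
d(z)\ge\sigma_0\|b\|,\qquad \|P^\bot z\|\le C\ep^{-1/2}e^{-1/(50\ep)}\sqrt N .
\]

\emph{The barrier.} Let $R=c\ep^{12}\sqrt N$. By Proposition~\ref{growth}(i), the residual is at least $c\ep^{15}\sqrt N$ on the shell $\{R/2\le d\le R\}$ of $\cZ$. For small $\ep$, the point $z$ lies beyond this shell and has a smaller residual. A minimizer of the residual over $\{d\ge R\}$ therefore has $d>R$, and it is a local minimizer of (\ref{LS}). Its residual is positive by Proposition~\ref{growth}(ii).

Along AP the residual does not increase, and $\|z_{k+1}-z_k\|\le2\|P^\bot z_k\|$. An orbit started near $z$ can therefore neither enter the shell nor jump over it.
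\end{proof}

\subsection{Conclusion and outlook}

For complex Gaussian measurements, the screening mechanism of \cite{Chen} works with a dimension-free parameter at every ratio $\delta>2$. Near the solution its threshold is exactly $\beta=\delta/(3\delta-4)$. Above this value RAAR converges from a full dimension-free neighbourhood. Above $\beta_0(\delta)$ it cannot slow down anywhere except at the solution.

Several questions remain. The best value of $\beta_0(\delta)$ is unknown. Our constants degenerate as $\beta\to1$, so the Douglas--Rachford case is not covered. Convergence from a random start would require control of the orbits that never slow down. Finally, Proposition~\ref{iso} uses rotational invariance, and coded diffraction patterns would need a substitute for it.

\end{document}
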